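# A SHORT PROOF OF THE NORMAL APPROXIMATION FOR THE KERNEL PROJECTION INDEPENDENCE STATISTIC

Claude

*Autonomous unpublished manuscript*

*Abstract:* Chen and Xu (2025) bounded the Wasserstein distance between the null distribution of their kernel projection independence statistic and the normal law. This paper gives a short proof of that bound. The remainder is a sum of orthogonal terms, so its second moment can be written down exactly. The leading term is handled by deleting the last observation and making one Taylor expansion. The only result quoted is the standard estimate for the solution of Stein's equation. The argument gives explicit constants, and it shows that the term coupling the projection noise to the sample size can be dropped.

*Key words and phrases:* Degenerate U-statistics, independence test, random projections, Stein's method, Wasserstein distance.

## 1. Introduction

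Kernel tests of independence in high dimension are often calibrated by a normal approximation, whose accuracy therefore matters. Let $z_i=(X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R^q$, and consider the null hypothesis

$$\mathrm H_0:\ P_{XY}=P_XP_Y. \tag{1.1}$$

To test (1.1), Chen and Xu (2025) average an unbiased estimator of the Hilbert–Schmidt Independence Criterion (Gretton et al. (2007)) over $k$ random projections. Their main result, Theorem 1 of that paper, is a Wasserstein bound for this statistic under $\mathrm H_0$. They derive it from the Hoeffding decomposition of a two-sample U-statistic of degree $(4,1)$, together with Stein's method for the leading term.

The leading term is a degenerate U-statistic of order two. Central limit theorems for such statistics go back to Hall (1984) and de Jong (1987). Error bounds have been obtained by exchangeable pairs (Rinott and Rotar (1997), Döbler and Peccati (2017, 2019)), by chaos expansions (Privault and Serafin (2022)) and by Stein couplings (Liu (2026)). For distance correlation, Gao et al. (2021) used martingales and Liu, Shao and Shi (2025) used exchangeable pairs. In particular, the estimate needed for the leading term is known: up to constants, it is contained in Theorem 3.3 of Döbler and Peccati (2019).

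In this paper we prove the whole theorem of Chen and Xu without using any of these results. The proof has the following features.

- No Hoeffding projection of the degree $(4,1)$ kernel is computed. The statistic is a combination of three averages of one orthogonal array, and counting their terms gives the second moment of the remainder.
- For the leading term we delete one fixed observation. The variance of a sum of contributions from all $n$ observations is never needed.
- The resulting bound is stronger than the original one, and it yields the central limit theorem under a weaker condition.

Section 2 recalls the statistic and the original bound. Section 3 states the results, and Section 4 compares the argument with earlier ones. The complete proofs follow in the Supplementary Materials.

**Notation.** Throughout, $n\ge4$, $k\ge1$, $N=n(n-1)/2$ and $Z$ is standard normal. The Wasserstein distance $d_{\mathcal W}(A,B)$ is the supremum of $|Eh(A)-Eh(B)|$ over 1-Lipschitz functions $h$. The letters $I,J$ denote two-element subsets of $\{1,\ldots,n\}$. For $I=\{i,j\}$ we abbreviate $(X_i,X_j)$ to $X_I$, and likewise for $Y$.

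## 2. Overview of the Statistic

Let $K,L$ be symmetric measurable kernels on the real line. Let $\alpha\in\mathbb R^p$ and $\beta\in\mathbb R^q$ be independent random directions, and let $(\alpha_s,\beta_s)$, $s=1,\ldots,k$, be independent copies of $(\alpha,\beta)$. All directions are independent of the data. Chen and Xu use distance-based kernels and sparsified Gaussian directions, but these choices play no role below.

For symmetric arrays $a=(a_{ij})$ and $b=(b_{ij})$, put

$$B(a,b)=\frac{(n-4)!}{n!}\sum_{t,u,v,w\ \mathrm{distinct}}a_{tu}\,(b_{tu}-2b_{tv}+b_{vw}). \tag{2.1}$$

With $K^\alpha_{ij}=K(\alpha^\top X_i,\alpha^\top X_j)$ and $L^\beta_{ij}=L(\beta^\top Y_i,\beta^\top Y_j)$, the statistic (3.6) of Chen and Xu (2025) is

$$U_{n,k}=\frac1k\sum_{s=1}^kB(K^{\alpha_s},L^{\beta_s}).$$

The double-centered kernel and its average over the direction are

$$
\begin{aligned}
d_K^\alpha(X_1,X_2)&=K_{12}^\alpha-E(K_{12}^\alpha\mid\alpha,X_1)-E(K_{12}^\alpha\mid\alpha,X_2)+E(K_{12}^\alpha\mid\alpha),\\
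U(X_1,X_2)&=E\{d_K^\alpha(X_1,X_2)\mid X_1,X_2\}.
\end{aligned}
$$

Let $g_K=U(X_1,X_2)U(X_1,X_3)U(X_2,X_4)U(X_3,X_4)$. Define $d_L^\beta$, $V$ and $g_L$ from $L$, $\beta$ and $Y$ in the same way, and set

$$
\begin{aligned}
\sigma_1^2&=E\{U(X_1,X_2)^2\}\,E\{V(Y_1,Y_2)^2\},&\quad \tau^2&=E\{d_K^\alpha(X_1,X_2)^2d_L^\beta(Y_1,Y_2)^2\},\\
\lambda&=\sigma_1^{-4}E(g_Kg_L),& \kappa&=\sigma_1^{-4}E\{U(X_1,X_2)^4V(Y_1,Y_2)^4\}.
\end{aligned}
$$

We assume only what is needed to state the problem: the conditional expectations above exist, and $0<\sigma_1<\infty$.

In this notation, Theorem 1 of Chen and Xu (2025) says that under $\mathrm H_0$, for kernels with finite fourth moments and some constant $C$,

$$d_{\mathcal W}\Big(\frac{\sqrt N\,U_{n,k}}{\sigma_1},Z\Big)\le C\Big\{\frac1{\sqrt n}+\sqrt\lambda+\sqrt{\frac\kappa n}+\Big(\frac1n+\frac1k\Big)^{1/2}\frac{\tau}{\sigma_1}\Big\}. \tag{2.2}$$

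## 3. Asymptotic Properties

### 3.1 The null distribution

We prove (2.2) in the following sharper form.

**Theorem 1.** *Under* $\mathrm H_0$*, for all* $n\ge4$ *and* $k\ge1$*,*

$$d_{\mathcal W}\Big(\frac{\sqrt N\,U_{n,k}}{\sigma_1},Z\Big)\le\sqrt{2\lambda}+10\sqrt{\frac\kappa n}+\sqrt{\frac3k\Big(\frac{\tau^2}{\sigma_1^2}-1\Big)}. \tag{3.1}$$

*In particular,* (2.2) *holds with* $C=10$*.*

The constants are absolute, so the dimensions, distributions, kernels and $k$ may all vary with $n$. This gives the central limit theorem at once.

**Corollary 1.** *Under* $\mathrm H_0$*, if* $\tau^2=o(k\sigma_1^2)$*,* $\lambda=o(1)$ *and* $\kappa=o(n)$*, then* $\sqrt N\,U_{n,k}/\sigma_1$ *converges in distribution to* $Z$*.*

**Remark 1.** The last two assumptions are Conditions (A2) and (A3) of Chen and Xu (2025). Their Condition (A1) is $\tau^2=o\{\min(k,n)\sigma_1^2\}$. Its restriction on $n$ is unnecessary here because (3.1) has no term $n^{-1/2}\tau/\sigma_1$. We do not revisit their results on variance estimation or power.

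### 3.2 The remainder and the leading term

As in Chen and Xu (2025), the leading term is $W_n=N^{-1}\sum_IU(X_I)V(Y_I)$. Theorem 1 follows from two propositions. The first gives the exact cost of replacing $U_{n,k}$ by $W_n$.

**Proposition 1.** *Under* $\mathrm H_0$*, if* $\tau<\infty$*, then*

$$N\,E(U_{n,k}-W_n)^2=\frac{2\sigma_1^2}{n-3}+\frac{n-1}{n-3}\cdot\frac{\tau^2-\sigma_1^2}{k}.$$

The second is a quantitative form of Hall's theorem. We state it for a general kernel. For $H=UV/\sigma_1$, its $\lambda$ and $\kappa$ are those of Section 2.

**Proposition 2.** *Let* $z_1,\ldots,z_n$ *be i.i.d. and let* $H_{ij}=H(z_i,z_j)$*, where* $H$ *is symmetric,* $E(H_{12}\mid z_1)=0$ *and* $EH_{12}^2=1$*. Suppose* $\kappa=EH_{12}^4<\infty$*, and put* $\lambda=E(H_{12}H_{13}H_{24}H_{34})$*. Then* $T=N^{-1/2}\sum_{i<j}H_{ij}$ *satisfies*

$$d_{\mathcal W}(T,Z)\le\sqrt{2\lambda}+7\sqrt{\kappa/n}.$$

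## 4. Comparison with Other Proofs

The available route to Proposition 2 through Döbler and Peccati (2019) has three stages. An exchangeable pair bound, which rests on their 2017 paper, reduces the problem to the Hoeffding components of $T^2$ (their Lemma 3.2). A product formula identifies these components (Proposition 2.6), and contraction inequalities estimate them (Lemma 2.4). None of these stages appears below.

Deleting an observation is a standard device in Stein's method. The closest uses known to us are the coupling for quadratic forms in Chen and Röllin (2010) and the coupling for U-statistics of dependent data in Liu (2026). Conditional variances given all observations but one are also known in this context. Their sum over the $n$ observations appears in the Kolmogorov bound of Privault and Serafin (2022, Theorem 6.3 of the arXiv version), which is derived from a calculus of multiple stochastic integrals. All these works treat more general problems than ours.

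The simplification is to keep the deleted index fixed. Let $S_i=(n-1)^{-1/2}\sum_{j\ne i}H_{ij}$. Averaging over the deleted index and expanding the test function at $T$ leads to the variance of $\sum_iS_i^2$, a sum over six indices that must be sorted by their coincidences. We instead use symmetry to retain only $S_n$, and we expand at the statistic with $z_n$ removed. This allows $S_n^2$ to be replaced by its conditional mean given $z_1,\ldots,z_{n-1}$. That conditional mean is already close to one, and its variance takes one line to compute.

Proposition 1 uses the known fact that (2.1) is unchanged by additive row and column terms. This is the property behind the $\mathcal U$-centering of Székely and Rizzo (2014). Zhang (2026) interprets that centering as an analysis of variance and derives moment formulas under independence. We claim no novelty for the case of non-random kernels. Our point is that one orthogonal array accounts for both the sampling error and the projection error. Our comparison with Chen and Xu's own proof relies on the description in their main text, as we have not seen their supplement.

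## Supplementary Materials

We use the following observation twice. Given a family of independent random elements, call a square-integrable function of a subfamily $A$ *centered on* $A$ if integrating out any one member of $A$ gives zero.

**(O)** *Functions centered on different subfamilies are orthogonal.*

To see this, integrate their product first over a member that belongs to only one of the two subfamilies.

### S1. Proof of Proposition 1

By (2.1),

$$B(a,b)=\operatorname*{ave}_{I=J}a_Ib_J-2\operatorname*{ave}_{|I\cap J|=1}a_Ib_J+\operatorname*{ave}_{I\cap J=\emptyset}a_Ib_J, \tag{S.1}$$

where the three averages are over $N$, $2(n-2)N$ and $\binom{n-2}2N$ ordered pairs $(I,J)$, respectively. Thus $B$ is a symmetric bilinear form.

If $b_{ij}=c_i+c_j$, the bracket in (2.1) equals $(c_u-c_t)+(c_w-c_v)$. It changes sign when we swap $t\leftrightarrow u$ and $v\leftrightarrow w$, while $a_{tu}$ is unchanged, so $B(a,b)=0$. Double centering changes $K^{\alpha_s}$ and $L^{\beta_s}$ by arrays of this form. We may therefore replace them by $d_K^{\alpha_s}$ and $d_L^{\beta_s}$ in $U_{n,k}$.

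Put

$$\xi_{IJ}=\frac1k\sum_{s=1}^kd_K^{\alpha_s}(X_I)\,d_L^{\beta_s}(Y_J),\qquad \eta_{IJ}=U(X_I)V(Y_J).$$

Then (S.1) gives

$$U_{n,k}-W_n=\operatorname*{ave}_{I=J}(\xi_{IJ}-\eta_{IJ})-2\operatorname*{ave}_{|I\cap J|=1}\xi_{IJ}+\operatorname*{ave}_{I\cap J=\emptyset}\xi_{IJ}. \tag{S.2}$$

Under $\mathrm H_0$ the $2n$ vectors $X_1,\ldots,X_n,Y_1,\ldots,Y_n$ are independent. Given the directions, both $\xi_{IJ}$ and $\eta_{IJ}$ are centered on $\{X_i:i\in I\}\cup\{Y_j:j\in J\}$. This subfamily determines $(I,J)$, so all terms in (S.2) are orthogonal by (O).

Given the data, $\xi_{IJ}$ is an average of $k$ i.i.d. variables with mean $\eta_{IJ}$. Unconditionally, each of these variables has second moment $\tau^2$, and $E\eta_{IJ}^2=\sigma_1^2$. Hence, with $\delta=(\tau^2-\sigma_1^2)/k$,

$$E(\xi_{IJ}-\eta_{IJ})^2=\delta,\qquad E\xi_{IJ}^2=\sigma_1^2+\delta.$$

Adding the second moments in (S.2), we obtain

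$$N\,E(U_{n,k}-W_n)^2=\delta+(\sigma_1^2+\delta)\Big\{\frac{2}{n-2}+\frac2{(n-2)(n-3)}\Big\}=\delta+\frac{2(\sigma_1^2+\delta)}{n-3},$$

which is the stated identity. $\square$

### S2. Proof of Proposition 2

We quote the standard estimate for Stein's equation (Chen, Goldstein and Shao (2011), Lemma 2.4). For each 1-Lipschitz $h$ there is a bounded differentiable function $\varphi$ such that, for all real $x,y$,

$$\varphi'(x)-x\varphi(x)=h(x)-Eh(Z),\qquad|\varphi'(x)|\le1,\qquad|\varphi'(x)-\varphi'(y)|\le2|x-y|.$$

It therefore suffices to bound $|E\varphi'(T)-E\{T\varphi(T)\}|$.

Let $m=n-1$ and $\epsilon=\sqrt{m/N}=\sqrt{2/n}$. Separate the terms that involve $z_n$ by writing

$$S=\frac1{\sqrt m}\sum_{i=1}^mH_{in},\qquad T'=T-\epsilon S,\qquad Q=E(S^2\mid z_1,\ldots,z_m).$$

Then $T'$ depends only on $z_1,\ldots,z_m$, and $E(S\mid z_1,\ldots,z_m)=0$.

Since $T$ is symmetric in the observations, $E\{H_{ij}\varphi(T)\}$ is the same for all pairs $i<j$. Together with $E\{S\varphi(T')\}=0$, this gives

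$$E\{T\varphi(T)\}=\epsilon^{-1}E\{S\varphi(T)\}=\epsilon^{-1}E[S\{\varphi(T'+\epsilon S)-\varphi(T')\}].$$

By Taylor's formula, the right side is within $\epsilon E|S|^3$ of $E\{S^2\varphi'(T')\}=E\{Q\varphi'(T')\}$. Also, $E\varphi'(T)$ is within $2\epsilon E|S|$ of $E\varphi'(T')$. Therefore

$$d_{\mathcal W}(T,Z)\le E|Q-1|+\epsilon\,(2E|S|+E|S|^3). \tag{S.3}$$

Given $z_n$, the summands of $S$ are independent with mean zero. Hence $ES^2=1$ and

$$ES^4=\frac{\kappa+3(m-1)E(H_{1n}^2H_{2n}^2)}{m}\le3\kappa.$$

The Cauchy–Schwarz inequality then gives $E|S|\le1$ and $E|S|^3\le\sqrt{3\kappa}$.

For $i,j\le m$, let $G_{ij}=E(H_{in}H_{jn}\mid z_i,z_j)$, the kernel used by Hall (1984). Then

$$Q-1=\frac1m\sum_{i\le m}(G_{ii}-1)+\frac2m\sum_{i<j\le m}G_{ij}.$$

Here $G_{ii}-1$ is centered on $\{z_i\}$, and $G_{ij}$ is centered on $\{z_i,z_j\}$ because $E(H_{in}\mid z_n)=0$. Jensen's inequality gives $EG_{11}^2\le\kappa$. Writing the square as a double integral and relabelling gives $EG_{12}^2=E(H_{13}H_{23}H_{14}H_{24})=\lambda$. By (O),

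$$E(Q-1)^2\le\kappa/m+2\lambda.$$

Substituting in (S.3), and using $m\ge n/2$ and $\kappa\ge1$, we conclude that

$$d_{\mathcal W}(T,Z)\le\sqrt{2\lambda}+(\sqrt2+2\sqrt2+\sqrt6)\sqrt{\kappa/n}\le\sqrt{2\lambda}+7\sqrt{\kappa/n}.\qquad\square$$

### S3. Proof of Theorem 1

We may assume that $\tau$ and $\kappa$ are finite, since otherwise (3.1) is trivial. Under $\mathrm H_0$, the kernel $H(z_1,z_2)=U(X_1,X_2)V(Y_1,Y_2)/\sigma_1$ satisfies the assumptions of Proposition 2, and $T=\sqrt N\,W_n/\sigma_1$. By the definition of $d_{\mathcal W}$ and the two propositions,

$$
\begin{aligned}
d_{\mathcal W}\Big(\frac{\sqrt N\,U_{n,k}}{\sigma_1},Z\Big)&\le d_{\mathcal W}(T,Z)+\frac{\sqrt N}{\sigma_1}E|U_{n,k}-W_n|\\
&\le\sqrt{2\lambda}+7\sqrt{\frac\kappa n}+\sqrt{\frac2{n-3}}+\sqrt{\frac{n-1}{(n-3)k}\Big(\frac{\tau^2}{\sigma_1^2}-1\Big)}.
\end{aligned}
$$

For $n\ge4$ we have $2/(n-3)\le8/n\le9\kappa/n$ and $(n-1)/(n-3)\le3$. This proves (3.1). $\square$
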